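# Cut Cone Facets and a Logarithmic Approximation of the Clique Partitioning Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Sørensen obtained two families of facets of the clique partitioning polytope $P_n$ by replacing the nodes of known inequalities with sets of nodes. We show that this operation turns *every* facet of the cut cone (on three or more points) into infinitely many clique partitioning facets, provided that the set sizes and the coefficient inside each set are suitably chosen. We then show that the inequalities of the same form in which each set has at most one node describe $P_n$ up to a scaling factor of $\Theta(\log n)$. Equivalently, the set partitioning relaxation of maximum-weight clique partitioning has worst-case integrality ratio $\Theta(\log n)$. For the two earlier families, even together with the 2-partition inequalities, the factor is at least $n^{1/2-o(1)}$.

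**Key Words:** clique partitioning problem; polyhedral combinatorics; cut cone; integrality ratio

## 1 Introduction

An instance of the *clique partitioning problem* (CPP) consists of a complete graph $(V,E)$ on $n$ nodes and a weight $w_e$, of either sign, for each edge $e$. A solution is a partition of $V$ into cliques, and one seeks to maximise the total weight of the edges inside the cliques. With $x_{uv}=1$ indicating that $u$ and $v$ share a clique, the standard formulation [12] is

$$
\begin{array}{lll}
\max & \sum_{e\in E} w_e x_e \\
\text{s.t.} & x_{ik}+x_{jk}-x_{ij}\le 1 & (i,j,k\in V \text{ distinct})\\
& x_e\in\{0,1\} & (e\in E).
\end{array}
$$

The *clique partitioning polytope* $P_n$ is the convex hull of the feasible vectors.

Letchford and Sørensen [20] found facets of $P_n$ by "blowing up" two classical inequalities. Each node is replaced with a set, the edges between two sets inherit the old coefficient, and the edges inside a set receive a common new coefficient. This raises two general questions. Which inequalities can be blown up into facets? And how closely do the resulting families approximate $P_n$?

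We prove the following.

* Every facet of the cut cone on three or more points can be blown up into a clique partitioning facet, for infinitely many choices of the set sizes (Theorem 4). The proof shows that suitable inner coefficients exist, but gives no formula for them.
* Let $Q_n$ be defined by those members of these families in which no set has more than one node. (These members are valid, but need not define facets.) Then $P_n\subseteq Q_n\subseteq (30\log_2 n)P_n$ for $n\ge4$. For a given instance, the $n$ in the ratio can be replaced by any $\chi\ge4$ such that the negative edges form a $\chi$-colourable graph (Theorem 5).
* The order $\log n$ is best possible, even for weights in $\{-1,1\}$ (Theorem 6).

Section 2 recalls earlier work. Section 3 introduces the inequalities and proves the facet result. Section 4 determines their strength and compares it with that of the families in [20].

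We write $x(S)$ for the sum of $x_e$ over the edges inside a node set $S$, and $x(S:T)$ for the sum over the edges between disjoint sets $S$ and $T$. The all-ones vector is $\mathbf 1$, and $e_i$ is a unit vector. A *root* of a valid inequality is a CPP solution at which it is tight.

## 2 Literature Review

The polytope $P_n$ is full-dimensional. Its first facets are due to Grötschel and Wakabayashi [13], who introduced, among others, the *2-partition* inequalities

$$x(S:T)-x(S)-x(T)\le |S|, \tag{1}$$

where $S$ and $T$ are disjoint and $1\le|S|\le|T|$. Later families appear in [9, 10, 14, 23, 24].

The two families in [20] blow up the odd wheels of [9] and the 2-chorded odd cycles of [13]. The first extends a construction of Sørensen [24]. In both, the node sets are disjoint and non-empty, and indices are read modulo $c$. For odd $c\ge3$, the *generalised odd wheel* (GOW) inequality is

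$$\sum_{k=1}^c\big(x(H:S_k)-x(S_k)-x(S_k:S_{k+1})\big)-\lfloor c/2\rfloor\, x(H)\le \lfloor c/2\rfloor\,|H|. \tag{2}$$

For $c\ge5$ and $\sum_k|S_k|$ odd, the *generalised 2-chorded odd cycle* (G2COC) inequality is

$$\sum_{k=1}^c\big(x(S_k:S_{k+1})-x(S_k)-x(S_k:S_{k+2})\big)\le\Big\lfloor \tfrac12\sum_{k=1}^c|S_k|\Big\rfloor. \tag{3}$$

The *cut cone* on $c$ points is generated by the vectors $\delta$ with $\delta_{ij}=(z_i-z_j)^2$, where $z\in\{0,1\}^c$. It is full-dimensional, and a great many of its facets are known [11]. Particular families have been carried over to partition polytopes by separate arguments, notably bicycle wheels [9] and clique-webs [10]. General relations between cut and clique partitioning polytopes, which allow valid inequalities to be transferred, are given in [19]. We know of no earlier result that produces clique partitioning facets with the coefficient pattern of an arbitrary cut cone facet.

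The *set partitioning relaxation* underlies column generation methods for clustering [15, 21]. It has a variable $\lambda_C$ for each non-empty $C\subseteq V$, and the constraints

$$\lambda\ge0,\qquad \sum_{C\ni v}\lambda_C=1\quad(v\in V),\qquad x_{uv}=\sum_{C\supseteq\{u,v\}}\lambda_C\quad(\{u,v\}\in E). \tag{4}$$

In correlation clustering it is called the cluster LP [7]. For minimising disagreements in unweighted complete graphs, its integrality ratio was recently shown to be $4/3$ [2]. That objective involves an additive shift, so the ratio does not carry over to the CPP.

Logarithmic bounds of Grothendieck type are known for quadratic forms in $\pm1$ variables [1, 8], and for the shifted objective $\sum_e w_e(2x_e-1)$ [8]; see also [22]. They yield an $O(\log n)$-approximation for CPP instances whose total weight is non-negative [6]. For general weights, it is NP-hard to approximate the optimal CPP value within $n^{1-\epsilon}$ [3, 25].

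We will use two known theorems. The second is the dual form of Grothendieck's inequality, together with Krivine's bound $K_G<2$.

**Theorem 1** (Trivial Lifting [4, 10])**.** *An inequality that defines a facet of $P_n$ also defines a facet of $P_{n'}$ for every $n'>n$, when the new edges are given coefficient zero.*

**Theorem 2** (see [18])**.** *Let $U$ and $U'$ be disjoint finite sets, and let $\xi_u$ ($u\in U$) and $\zeta_v$ ($v\in U'$) be vectors of norm at most 1 in a real Hilbert space. Then there is a random vector $\tau\in\{-1,1\}^{U\cup U'}$ with $\mathbb E[\tau_u\tau_v]=\frac12\langle\xi_u,\zeta_v\rangle$ for all $u\in U$ and $v\in U'$.*

## 3 Generalised Cut Cone Inequalities

Let $c\ge3$. We call an integer vector $a=(a_{ij})$, with $a_{ij}=a_{ji}$, a *cut facet* if $\sum_{i<j}a_{ij}\delta_{ij}\ge0$ defines a facet of the cut cone on $c$ points and every index occurs in some non-zero coefficient. The last requirement loses nothing. Deleting unused indices leaves a facet, and at least three indices remain, since $\delta_{ij}\ge0$ follows from two triangle inequalities.

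Put $y_i=\frac12\sum_{j\ne i}a_{ij}$. Given disjoint, possibly empty, node sets $S_1,\dots,S_c$ and a vector $d\in\mathbb R^c$, we define the *generalised cut cone* (GCC) inequality

$$\sum_{i<j}a_{ij}\,x(S_i:S_j)-\sum_{i=1}^c d_i\,x(S_i)\le\sum_{i=1}^c y_i|S_i|. \tag{5}$$

An edge is *inner* if it lies inside some $S_i$. The inequality is *simple* if $|S_i|\le1$ for all $i$, in which case $d$ plays no role.

For example, the triangle facet $a_{12}=a_{13}=1$, $a_{23}=-1$, with $d=\mathbf 1$, gives (1) with $S=S_1$ and $T=S_2\cup S_3$. The bicycle odd wheel facet [5] has coefficient $1$ on the spokes from two hubs, and $-1$ on the rim and between the hubs. It gives (2), for the evident choice of $d$, when one hub is replaced with $H$ and the other with the empty set.

**Theorem 3.** *The GCC inequality (5) is valid for $P_n$ if it is simple, or if all of the $d_i$ are sufficiently large.*

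*Proof.* Define

$$f(z)=\sum_i y_iz_i-\sum_{i<j}a_{ij}z_iz_j,\qquad F_d(z)=f(z)+\sum_i d_i\binom{z_i}{2}.$$

The *profile* of a node set $C$ is the vector $z^C$ with entries $|C\cap S_i|$. The slack of (5) at a CPP solution is $\sum_C F_d(z^C)$, summed over its cliques. For binary $z$,

$$F_d(z)=f(z)=\tfrac12\sum_{i<j}a_{ij}(z_i-z_j)^2\ge0.$$

So (5) holds at every solution that uses no inner edge. It holds at the finitely many other solutions once the $d_i$ are large. □

Our first main result is the following.

**Theorem 4.** *Let $a$ be any cut facet. There are infinitely many vectors $s$ of positive integers with the following property. For some rational $d$, depending on $s$, the GCC inequality (5) with $|S_i|=s_i$ for all $i$ defines a facet of $P_n$ for every $n\ge\sum_i s_i$.*

By Theorem 1, we may take $V=S_1\cup\dots\cup S_c$. The proof uses four lemmas. Let

$$Z=\{z\in\{0,1\}^c: f(z)=0\},$$

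and let $\mathbb NZ$ be the set of non-negative integer combinations of members of $Z$. The set $Z$ contains $0$ and $\mathbf 1$, and is closed under $z\mapsto\mathbf 1-z$.

**Lemma 1.**

*(a) A multilinear polynomial of degree at most two that vanishes on $Z$ is a multiple of $f$. In particular, $Z$ spans $\mathbb R^c$.*

*(b) An affine function of the variables other than $z_i$ that vanishes on $\{z\in Z:z_i=1\}$ is zero. In particular, for each $j\neq i$, some $z\in Z$ has $z_i=z_j=1$.*

*Proof.* We regard polynomials as functions on $\{0,1\}^c$, and put $\tau_i=1-2z_i$. Call a polynomial *even* if it is a combination of $1$ and the products $\tau_i\tau_j$. An even polynomial that vanishes at $z=0$ is a combination of the functions $(z_i-z_j)^2$. If it vanishes on all of $Z$, it is therefore a multiple of $f$, because $a$ defines a facet.

Write a polynomial that vanishes on $Z$ as an even polynomial plus $g=\sum_i b_i\tau_i$. Since $Z$ is closed under $\tau\mapsto-\tau$, both parts vanish on $Z$. Suppose that $g\ne0$. For each $k$, the even polynomial $\tau_kg$ is then a non-zero multiple of $f$, so $a_{ij}=0$ whenever $k\notin\{i,j\}$. As $c\ge3$, this forces $a=0$, which is impossible. This proves (a).

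For (b), let $g$ be the affine function. By (a), $z_ig=\mu f$ for some $\mu$. Thus $\mu f$ vanishes when $z_i=0$ and, by symmetry, everywhere. Hence $g=0$. □

Fix an integer $R\ge3$ such that the space of linear dependencies among the non-zero members of $Z$ has a basis of integer vectors with entries in $[-R,R]$. Put $\bar z=\sum_{z\in Z}z$. Call a CPP solution *plain* if the profiles of all of its cliques lie in $Z$. Plain solutions satisfy (5) at equality for every $d$.

**Lemma 2.** *Suppose that $s-R\bar z\in\mathbb NZ$, and that every plain solution satisfies $\alpha^Tx=\beta$. Then there is a $\mu$ such that $\alpha_{uv}=\mu a_{ij}$ whenever $u\in S_i$, $v\in S_j$ and $i\ne j$.*

*Proof.* Some plain solution has at least $R$ cliques of each non-zero profile in $Z$. In particular, $s_j\ge3$ for all $j$. By permuting nodes within the sets, we see that any two disjoint sets with non-zero profiles in $Z$ occur together in a plain solution.

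Fix distinct $u,u'\in S_i$, and put $h(v)=\alpha_{uv}-\alpha_{u'v}$ for $v\notin S_i$. Let $C\ni u$ and $C'\ni u'$ be disjoint sets with profiles in $Z$. Exchanging $u$ and $u'$ shows that

$$\sum_{v\in C\setminus\{u\}}h(v)=\sum_{v\in C'\setminus\{u'\}}h(v). \tag{6}$$

Let $v,v'\in S_j$ be distinct, where $j\neq i$. By Lemma 1(b), we can choose $C$ and $C'$ so that $v\in C$ and $v'\notin C\cup C'$. Replacing $v$ with $v'$ in $C$ gives $h(v)=h(v')$. Thus $h$ takes a constant value $h_j$ on $S_j$. Now (6) says that $\sum_{j\ne i}h_jz_j$ is constant on $\{z\in Z:z_i=1\}$, so $h=0$ by Lemma 1(b).

It follows that $\alpha$ takes a single value $\alpha_{ij}$ between $S_i$ and $S_j$. Put $g(z)=\sum_{i<j}\alpha_{ij}z_iz_j$, and let $\rho$ be a member of our basis of dependencies. Changing the number of cliques of each profile $z$ by $\rho_z$ gives another plain solution, so $\sum_z\rho_zg(z)=0$. Hence $g$ agrees on $Z$ with a linear function $\ell$. By Lemma 1(a), $\ell-g=\mu f$ for some $\mu$, and the result follows. □

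To deal with the inner edges, we say that a partition *splits* a set $S$ if the largest intersection of a clique with $S$ has between $2$ and $|S|-2$ nodes.

**Lemma 3.** *Let $|S|$ be prime, and consider a partition of $S$ that splits $S$. If $\alpha^Tx$ takes the same value on all images of this partition under permutations of $S$, then $\alpha$ is constant on the edges inside $S$.*

*Proof.* Let $b$ be the largest clique size. Since $b$ does not divide $|S|$, some clique has size $b'<b$. Fix distinct $u,u'\in S$, and put $h(v)=\alpha_{uv}-\alpha_{u'v}$ for $v\in S\setminus\{u,u'\}$. Then (6) holds for all disjoint $C\ni u$ and $C'\ni u'$ of sizes $b$ and $b'$.

Let $v,v'\in S\setminus\{u,u'\}$ be distinct. As $2\le b\le|S|-2$, we can arrange that $v\in C$ and $v'\notin C$. Exchanging $v$ and $v'$ changes the difference between the two sides of (6) by once or twice $h(v')-h(v)$. So $h$ is constant. Since $b\ne b'$, equation (6) shows that the constant is zero. Thus adjacent edges have equal coefficients. □

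We now choose the sizes. By Lemma 1(a), the cone generated by $Z$ has an interior point $\sigma$ whose coordinates are linearly independent over $\mathbb Q$. These coordinates are positive. Also, the lattice $L$ generated by $Z$ contains $m\mathbb Z^c$ for some positive integer $m$.

The prime number theorem for arithmetic progressions provides vectors $s^N$, whose entries are primes congruent to $1$ modulo $m$, such that $s^N/N\to\sigma$ as $N\to\infty$. Since $\mathbf 1\in Z$, we have $s^N\in L$. Moreover,

$$\text{for each fixed } v\in L,\quad s^N-v\in\mathbb NZ\ \text{ for all large } N. \tag{7}$$

To see this, choose a positive integer $K$ such that each of the finitely many points of $L$ in the box $[0,\bar z]$ is an integer combination of $Z$ with coefficients at least $-K$. For large $N$, we can write $s^N-v-K\bar z=\sum_z\lambda_zz$ with $\lambda\ge0$. The vector $\sum_z(\lambda_z-\lfloor\lambda_z\rfloor)z$ is a point of $L$ in that box, and (7) follows.

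The next lemma is the key step.

**Lemma 4.** *For all large $N$, the following holds with $s=s^N$. For every $d$ such that (5) is valid, each root that uses an inner edge splits some $S_i$.*

*Proof.* Suppose that, for infinitely many $N$, there are a vector $d^N$ and a root for which the claim fails. Let $z^N$ be the profile of a clique of that root which contains an inner edge. Since no set is split, each $z^N_i$ is either at most $1$ or at least $s^N_i-1$. Let $J\neq\emptyset$ be the set of indices of the second kind. Passing to a subsequence, we assume that $J$ is fixed.

Fix $z\in\mathbb Z^c_+$. By (7), for large $N$, we can extend $m$ cliques of profile $z$ to a solution by adding cliques with profiles in $Z$. Validity then gives

$$F_{d^N}(z)\ge0\quad\text{for all large }N. \tag{8}$$

Taking $z=2e_i$ shows that $d^N_i$ is bounded below. Next, let $i\in J$. Moving one node of $S_i$ from our clique into a clique of its own cannot increase the left-hand side of (5). Therefore

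$$d^N_i(z^N_i-1)\le\sum_{j\ne i}a_{ij}z^N_j. \tag{9}$$

So $d^N_i$ is also bounded above, and we may assume that $d^N_i\to\bar d_i$ for each $i\in J$.

Let $M$ be the symmetric $J\times J$ matrix with $M_{ii}=\bar d_i$ and $M_{ij}=-a_{ij}$ for $i\ne j$. Let $p$ be the restriction of $\sigma$ to $J$. Dividing (9) by $N$ and taking limits, we obtain $Mp\le0$.

For $v\in\mathbb R^J$ and $\varepsilon\in\{0,1\}$, let $G_\varepsilon(v)$ be the limit of $F_{d^N}$ at the point that equals $v$ on $J$ and $\varepsilon$ elsewhere. The coefficients $d_i^N$ with $i\notin J$ do not enter, and

$$G_0(v)=\tfrac12v^TMv+\ell^Tv,\qquad G_1(v)=G_0(v)-r^Tv+\text{constant},$$

where $\ell_i=y_i-\bar d_i/2$ and $r_i=\sum_{j\notin J}a_{ij}$. By (8), both functions are non-negative on $\mathbb Z^J_+$.

Evaluating $G_0$ at $\lfloor tp\rfloor$ as $t\to\infty$ gives $p^TMp\ge0$. Since $p>0$ and $Mp\le0$, we conclude that $Mp=0$. The definition of $y$ gives $M\mathbf 1=r-2\ell$, so $r^Tp=2\ell^Tp$. Consequently,

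$$G_0(\lfloor tp\rfloor)=t\,\ell^Tp+O(1),\qquad G_1(\lfloor tp\rfloor)=-t\,\ell^Tp+O(1).$$

Both are non-negative, so $\ell^Tp=0$. Thus $G_0$ is invariant under translation along $p$.

The entries of $p$ are positive and linearly independent over $\mathbb Q$. By Kronecker's approximation theorem, $\mathbb Z^J_++\mathbb Rp$ is therefore dense in $\mathbb R^J$. Hence $G_0\ge0$ on all of $\mathbb R^J$. As $G_0(0)=0$, this forces $\ell=0$, that is, $\bar d_i=2y_i$ for $i\in J$.

Now $M$ is an integer matrix with $Mp=0$, so $M=0$. In particular, $\bar d_i=y_i=0$ for $i\in J$. Take any such $i$. Its coefficients $a_{ij}$ sum to zero and are not all zero, so some $a_{ij}$ is positive. For a sufficiently large fixed integer $t$, we then have

$$F_{d^N}(te_i+e_j)\to y_j-ta_{ij}<0,$$

which contradicts (8). □

*Proof of Theorem 4.* Let $s=s^N$, with $N$ large enough for Lemma 4 to apply and, by (7), for Lemma 2 to apply. Let $D$ be the set of vectors $d$ for which (5) is valid. It is non-empty by Theorem 3.

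Each CPP solution $x$ imposes a lower bound on $t(x)^Td$, where $t(x)=(x(S_1),\dots,x(S_c))\ge0$. Every unit vector occurs as some $t(x)$. So $D$ is a full-dimensional rational polyhedron with recession cone $\mathbb R^c_+$, and the inner normal cones of its vertices subdivide $\mathbb R^c_+$.

Each facet of $D$ is defined by a solution $x$ with $t(x)\ne0$, which is a root for every $d$ on that facet. By Lemma 4, this solution splits some $S_i$. Give the facet the label $i$, and note that its normal $t(x)$ has a positive $i$-th entry.

Intersect the normal cones with the standard simplex, and triangulate the resulting subdivision without adding vertices. Its vertices correspond to the facets of $D$, and their labels satisfy the hypothesis of Sperner's lemma. So some simplex of the triangulation carries all $c$ labels. This simplex lies in the normal cone of a vertex $d$ of $D$, and the $c$ corresponding facets all contain $d$. For this $d$, every $S_i$ is therefore split by some root.

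Suppose that all roots for this $d$ satisfy $\alpha^Tx=\beta$. By Lemma 2, we can subtract a multiple of the equation associated with (5) so that $\alpha$ is supported on the inner edges. Any plain solution then gives $\beta=0$.

Permuting $S_i$ maps roots to roots, so Lemma 3 shows that $\alpha$ takes a single value $\alpha_i$ inside $S_i$. Thus $\sum_i\alpha_it_i(x)=0$ for every root $x$. Since $d$ is a vertex of $D$, the vectors $t(x)$ of the roots span $\mathbb R^c$. Hence $\alpha=0$, and (5) defines a facet. □

## 4 The Strength of the Inequalities

For $n\ge2$, let $Q_n$ be the set of vectors in $\mathbb R^E$ that satisfy all simple GCC inequalities. We write $\mathrm{opt}(w)$ and $\mathrm{lp}(w)$ for the maximum of $w^Tx$ over $P_n$ and $Q_n$, respectively. The following lemma is an instance of the well-known covariance map [11].

**Lemma 5.** *A vector $x$ lies in $Q_n$ if and only if it satisfies (4) for some $\lambda$.*

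*Proof.* If (4) holds, the slack of a simple GCC inequality is $\sum_C\lambda_Cf(z^C)\ge0$.

Conversely, let $x\in Q_n$. Add a point $0$, and put $\delta_{0v}=1$ and $\delta_{uv}=2-2x_{uv}$. Let $a^T\delta\geq 0$ be any facet of the cut cone on $V\cup\{0\}$. Then $\frac12a^T\delta$ is the slack at $x$ of the simple GCC inequality with $S_0=\emptyset$ and $S_v=\{v\}$, unused indices being omitted. So $\delta$ lies in the cut cone. Write it as a non-negative combination of cuts, and index each cut by its side $C$ that avoids $0$. The multipliers satisfy (4). □

Our second main result is the following.

**Theorem 5.** *Let $\chi\ge4$ be an integer, and suppose that the edges with $w_e<0$ form a $\chi$-colourable graph. Then*

$$\mathrm{lp}(w)\le 30\log_2\chi\cdot\mathrm{opt}(w).$$

*In particular, $P_n\subseteq Q_n\subseteq(30\log_2n)P_n$ for all $n\ge4$.*

*Proof.* Let $x$ and $\lambda$ satisfy (4). We construct a random partition in which $u$ and $v$ share a clique with probability exactly $\kappa x_{uv}$ if their colours differ, and at least $\kappa x_{uv}$ otherwise, where $\kappa\ge1/(30\log_2\chi)$. Edges within a colour class have non-negative weight, so the expected weight of this partition is at least $\kappa\, w^Tx$, as required. The partition will be the common refinement of two independent ones.

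The first uses a variant of the sampling scheme of Kleinberg and Tardos [17]. Put $K=\lceil2\log_2\chi\rceil$ and $t=K/5$. Independently for each $C$, issue a Poisson number of "tickets" labelled $C$, with mean $t\lambda_C$. Let $N_v$ count the tickets whose label contains $v$. It is Poisson with mean $t$, and Markov's inequality applied to $5^{N_v}$ gives

$$\theta:=\Pr[N_v\ge K]\le e^{4t}5^{-K}\le2^{-K}\le\chi^{-2}.$$

Given the tickets, the nodes act independently. A node with $N_v\le K$ selects at most one of its $N_v$ tickets, each with probability $1/K$. Other nodes select nothing. Nodes that select the same ticket form a clique, and nodes that select nothing are left alone.

The number $X$ of tickets common to $u$ and $v$ is Poisson with mean $tx_{uv}$, and is independent of the pair $(N_u-X,\,N_v-X)$. By the identity $\mathbb E[X\varphi(X)]=tx_{uv}\,\mathbb E[\varphi(X+1)]$, the probability that $u$ and $v$ share a clique is

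$$\frac{tx_{uv}}{K^2}\Pr[N_u<K,\ N_v<K]=\frac{1-2\theta}{5K}\,x_{uv}\,(1+g_{uv}), \tag{10}$$

where $g_{uv}=\Pr[N_u\ge K,\ N_v\ge K]/(1-2\theta)$.

The second partition cancels the factor $1+g_{uv}$. We have $g_{uv}=\langle\gamma_u,\gamma_v\rangle$ in $L^2$, where $\gamma_v$ is the indicator of the event $N_v\ge K$, divided by $\sqrt{1-2\theta}$. Using tensor powers as Krivine [18] does, put

$$\xi_v=\bigoplus_{k\ge1}\gamma_v^{\otimes k},\qquad \zeta_v=\bigoplus_{k\ge1}(-1)^k\gamma_v^{\otimes k}.$$

Then

$$\langle\xi_u,\zeta_v\rangle=\frac1{1+g_{uv}}-1,\qquad \|\xi_v\|^2=\|\zeta_v\|^2=\frac{\theta}{1-3\theta}\le\frac1{\chi(\chi-1)}.$$

Choose two of the $\chi$ colour classes (which may be empty) uniformly at random. By Theorem 2, we can give their nodes random signs such that $\mathbb E[\tau_u\tau_v]=\binom\chi2\langle\xi_u,\zeta_v\rangle$ whenever $u$ is in one class and $v$ is in the other. Give each remaining class one independent uniform sign, shared by all of its nodes. Partition $V$ according to sign.

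If $u$ and $v$ have different colours, then overall $\mathbb E[\tau_u\tau_v]=\langle\xi_u,\zeta_v\rangle$. They therefore have the same sign with probability exactly $1/(2+2g_{uv})$. If they have the same colour, this probability is at least $1-2/\chi\ge1/(2+2g_{uv})$.

In view of (10), the common refinement has the required property with

$$\kappa=\frac{1-2\theta}{10K}\ge\frac1{12K}\ge\frac1{30\log_2\chi}.$$

The last assertion follows because $\chi=n$ is admissible for every $w$. □

Thus the ratio is bounded by a constant when, for instance, the negative edges form a planar graph or a graph of bounded degree. In general, the logarithm is needed.

**Theorem 6.** *There is a constant $\epsilon>0$ such that, for all large $n$, some $w\in\{-1,1\}^E$ has $\mathrm{lp}(w)\ge\epsilon\log_2n\cdot\mathrm{opt}(w)>0$.*

*Proof.* The instance is itself a blow-up. The idea of penalising departures from linearity, and replicating nodes to suppress diagonal terms, comes from gap constructions for $\pm1$ quadratic programs [1, 16].

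Let $k$ be the largest power of two not exceeding $(\log_2n)/32$, and let $U$ be a set of $k^2$ elements. We first build a set system of Turán type. For each $j\in\{1,2,4,\dots,k\}$, divide $U$ into $B_j=\max\{1,j^2/k\}$ equal parts, and take all $j$-element subsets of each part. Let $\mathcal A$ be the family of all sets so obtained. It contains every singleton.

A part has at most $k^3/j^2$ elements, so it contributes at most $(ek^3/j^3)^j\le(2k/j)^{3j}\le8^k$ sets. Since $B_j\le j$, we have $\nu:=|\mathcal A|\le2k8^k$.

We claim that every $\alpha\in\mathbb R^U_+$ satisfies

$$\sum_{i\in U}\alpha_i^2\le13\Big(\max_{A\in\mathcal A}\sum_{i\in A}\alpha_i\Big)^2. \tag{11}$$

Scale $\alpha$ so that the maximum is $1$. Then no entry exceeds $1$, and the entries that are at most $1/k$ contribute at most $1$ to the left-hand side. For $j\in\{2,4,\dots,k\}$, each of the $B_j$ parts has fewer than $j$ entries above $1/j$. So the entries in $(1/j,2/j]$ contribute at most $4B_j/j\le4(1/j+j/k)$. These bounds sum to at most $12$, proving (11).

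Put $N=\lfloor n/\nu\rfloor$, and take disjoint node sets $S_A$ of size $N$, one for each $A\in\mathcal A$. Define a symmetric matrix $M$ by

$$z^TMz=\sum_{i\in U}z_{\{i\}}^2-26k\sum_{A\in\mathcal A}\Big(z_A-\sum_{i\in A}z_{\{i\}}\Big)^2.$$

Each element of $U$ lies in a two-element member of $\mathcal A$, so all diagonal entries of $M$ are negative. Also, $-\operatorname{tr}M\le26k(k+1)\nu\le26N$ for large $n$.

Put $\hat w_{uv}=M_{AB}$ for distinct $u\in S_A$ and $v\in S_B$, where $A=B$ is allowed. Give all other edges weight zero. For a node set $C$ with profile $z^C$,

$$2\hat w(C)=(z^C)^TMz^C-\sum_AM_{AA}z^C_A. \tag{12}$$

For $i\in U$, let $C_i=\bigcup_{A\ni i}S_A$. Its profile makes every penalty term vanish, so (12) gives $\hat w(C_i)\ge N^2/2$. No node lies in more than $k$ of the sets $C_i$. We can therefore set $\lambda_{C_i}=1/k$ and complete (4) with singletons. Hence $\mathrm{lp}(\hat w)\ge kN^2/2$.

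Now consider any CPP solution. Let $\phi_A$ be the vector, indexed by its cliques, with entries $|C\cap S_A|$. These entries sum to $N$. Using Euclidean norms, put

$$\alpha_i=\|\phi_{\{i\}}\|,\qquad \rho_A=\phi_A-\sum_{i\in A}\phi_{\{i\}},\qquad \eta^2=\sum_A\|\rho_A\|^2.$$

Given $A$, let $\psi$ be the componentwise maximum of the unit vectors $\phi_{\{i\}}/\alpha_i$ for $i\in A$. Its entries lie in $[0,1]$, and $\|\psi\|\le\sqrt k$. Therefore

$$\sum_{i\in A}\alpha_i\le\sum_{i\in A}\langle\phi_{\{i\}},\psi\rangle=\langle\phi_A-\rho_A,\psi\rangle\le N+\sqrt k\,\eta.$$

By (11), $\sum_i\alpha_i^2\le26N^2+26k\eta^2$. In other words, $\sum_C(z^C)^TMz^C\le26N^2$. Summing (12) over the cliques now gives $\mathrm{opt}(\hat w)\le26N^2$.

It remains to round the weights. They are bounded in absolute value by $W=26k\nu$, and $W\le n^{1/8}$ for large $n$. Choose the $w_e\in\{-1,1\}$ independently, with means $\hat w_e/W$. By Hoeffding's inequality, a given set $C$ has

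$$|w(C)-\hat w(C)/W|>2|C|\sqrt n$$

with probability at most $2e^{-4n}$. So there is a choice of $w$ for which this happens for no $C$. By (4), we then have $|w^Tx-\hat w^Tx/W|\le2n^{3/2}$ throughout $Q_n$.

Since $N^2/W=\Omega(n^{13/8})$, we obtain, for large $n$,

$$\mathrm{opt}(w)\le27N^2/W,\qquad \mathrm{lp}(w)\ge(k/2-1)N^2/W.$$

Finally, $k>(\log_2n)/64$, and $\mathrm{opt}(w)>0$ because some edge must have positive weight. □

For comparison, the earlier families leave a polynomial gap.

**Theorem 7.** *Suppose that $\gamma P_n$, where $\gamma>0$, contains every non-negative vector that satisfies all 2-partition, GOW and G2COC inequalities. Then $\gamma=\Omega(\sqrt n/\log^{3/2}n)$.*

*Proof.* Let $\alpha^Tx\le\beta$ be one of the inequalities (1)–(3), involving $m$ nodes. Put $\Delta=\beta-\alpha^T\mathbf 1$, so that $\beta\ge1$ and $\Delta\ge0$. We claim that, with absolute implied constants,

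$$\|\alpha\|^2=O(\beta^2+\Delta),\qquad m^2=O(\beta^2+\beta\Delta). \tag{13}$$

For (1), we have $\Delta=\binom{m-2\beta}2$, and for (3), we have $m=2\beta+1$. In both cases $\|\alpha\|^2\le m^2$, so (13) holds.

For (2), put $h=|H|$, $r=\lfloor c/2\rfloor$ and $p=\sum_k|S_k|$, so that $\beta=rh$. Let

$$Y=\sum_k\binom{|S_k|}2+\sum_k|S_k||S_{k+1}|\ \ge\ \frac12\sum_k|S_k|^2\ \ge\ \frac{p^2}{6r}.$$

Then $hp\le Y/2+3rh^2$. Since $\Delta\ge Y-hp$, it follows that $Y\le2\Delta+6rh^2$. Now (13) follows from $\|\alpha\|^2=hp+r^2\binom h2+Y$, $m=h+p$ and $p^2\le6rY$.

Let $\Lambda=B\sqrt{n\log n}$, where $B$ is a large constant. Choose $\tau\in\{-1,1\}^E$ uniformly, and put $x=(\mathbf 1+\tau)/(\Lambda+1)$. This point violates the inequality exactly when $\alpha^T\tau>b$, where $b=\Lambda\beta+\Delta$.

We have $b^2\ge\Lambda(\beta^2+\beta\Delta)$ and $b^2\ge\Lambda^2\beta^2+b\Delta$. So (13) gives

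$$b^2/\|\alpha\|^2=\Omega\big(\min\{\Lambda^2,\ m\sqrt\Lambda\}\big).$$

For large $B$ and $n$, Hoeffding's inequality then bounds the probability of violation by $n^{-5m}$. At most $3n^{2m}$ of the inequalities involve $m$ nodes, so $x$ satisfies all of them with high probability.

Also with high probability, the random graph formed by the support of $x$ has at least $n^2/5$ edges, and no clique with more than $3\log_2n$ nodes. Fix an outcome with all three properties. Every solution with positive weight in a convex combination equal to $x/\gamma$ uses only edges of this graph, and so uses at most $\frac32n\log_2n$ edges. Hence

$$\frac{2n^2}{5\gamma(\Lambda+1)}\le\frac32\,n\log_2n,$$

and the result follows. □

Theorem 5 and the hardness result recalled in Section 2 imply that optimising over $Q_n$ is NP-hard, so heuristics would be needed to separate GCC inequalities in practice. We also note that the proof of Lemma 4 uses compactness and gives no bound on the set sizes. This leaves the following open.

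**Question.** *Can every cut facet on $c$ points be blown up into a facet of the form (5) with sets whose sizes are bounded by a polynomial in $c$?*
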